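\documentclass[final,5p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{hyperref}
\biboptions{round,semicolon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\begin{frontmatter}

\title{Positive Reflection Coefficients and Elementwise Positivity of the Stein Solution for Companion Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that a real polynomial whose zeros lie in the open left half of the unit disk has only positive reflection coefficients. It follows that the solution of the Stein equation $X-A^{\T}XA=Q$ is entrywise positive whenever the real companion matrix $A$ is both Schur and Hurwitz and $Q\succeq0$ is diagonal and nonzero. This is a discrete-time counterpart of Fortuna's conjecture that holds in every dimension and in the original coordinates. Even for $Q=I$, no point of positive real part can be added to the spectral region. We also determine all real Schur companion matrices of order $n\ge2$ whose Stein solution is entrywise nonnegative for every $Q\succeq0$. They are described by one explicit inequality on the eigenvalues.
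\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Let $A$ be a real Hurwitz companion matrix. Fortuna conjectured that the solution of
\begin{equation}
  XA+A^{\T}X=-Q
  \label{eq:lyap}
\end{equation}
has nonnegative entries for every $Q\succeq0$. \citet{Ferrante2026} proved this for real spectra, and \citet{WCC2026} proved it in general.

The latter authors also examined the Stein equation
\begin{equation}
  X-A^{\T}XA=Q
  \label{eq:stein}
\end{equation}
for Schur companion matrices. They found negative entries for $Q=I$, even when the characteristic polynomial has positive coefficients. They recovered nonnegativity after a change of basis, and asked for which $A$ and $Q$ it holds in the original coordinates.

Our first purpose is to show that a discrete-time theorem does hold in those coordinates. Each of the two numerical counterexamples of \citet{WCC2026} has an eigenvalue of positive real part. We prove that without such an eigenvalue the solution is entrywise nonnegative, in every dimension, for $Q=I$ and indeed for every diagonal $Q\succeq0$.

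Behind this lies a theorem about polynomials. The coefficients of a monic real Hurwitz polynomial are positive. We prove that, if the polynomial is also Schur stable, so are its \emph{reflection coefficients}, the parameters of the Schur--Cohn test and of the lattice filter. For real zeros, nonnegativity can be deduced from the classical total positivity of Toeplitz matrices \citep{Karlin1968}. We know of no earlier result of this kind that allows complex zeros. The evident induction is unavailable, because a Schur--Cohn step need not preserve the Hurwitz property.

The proof is variational. Among all counterexamples we take one whose zeros are, in a suitable sense, closest to the imaginary axis. Inserting imaginary zeros costs nothing, and this gives a boundary inequality for an associated harmonic function. The maximum principle then forces all terms of a sum rule to have one sign, although their total is zero. The Wall polynomials and Khrushchev's formula used along the way are standard \citep{Khrushchev2001,Simon2005}. The sum rules are akin to the string equations of unitary matrix models \citep{PeriwalShevitz1990}, and the insertion of zeros is a transformation of Christoffel--Geronimus type.

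Our second purpose is to characterize the companion matrices for which the solution of \eqref{eq:stein} is entrywise nonnegative for \emph{all} $Q\succeq0$. The answer is a single inequality. Its proof combines the theorem of \citet{WCC2026} with the Poncelet description of the numerical range of a compressed shift \citep{GauWu1998,Mirman1998,MSS2019}.

Section~\ref{sec:main} states the results. Section~\ref{sec:schur} develops the identities for Schur parameters, and Section~\ref{sec:positivity} proves the theorem on reflection coefficients. Sections~\ref{sec:diagonal} and~\ref{sec:general} treat diagonal and arbitrary forcing.

\paragraph{Notation}
The open unit disk is $\DD$. We put $f^{\#}(z):=f(1/z)$ and write $[z^j]f$ for a Laurent coefficient at the origin. Convergence of holomorphic functions is locally uniform. A matrix is \emph{completely positive} if it equals $NN^{\T}$ with $N$ entrywise nonnegative. The letters $K$ and $c$ denote positive constants that may change from line to line.

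\section{Discrete-time problem and main results}
\label{sec:main}

Let $a(z)=z^n+\sigma_1z^{n-1}+\cdots+\sigma_n$ be a real polynomial with zeros $\lambda_1,\ldots,\lambda_n\in\DD$, and let
\[
  A=\begin{bmatrix}
    0&1&&0\\
     &\ddots&\ddots&\\
    0&&0&1\\
    -\sigma_n&-\sigma_{n-1}&\cdots&-\sigma_1
  \end{bmatrix}.
\]
The solution of \eqref{eq:stein} is $X=\sum_{t\ge0}(A^{\T})^tQA^t$. The reflection coefficients $k_1,\ldots,k_n\in(-1,1)$ of $a$ are determined by $\Phi_0=1$, $\Phi_n=a$ and
\begin{equation}
  \Phi_j=z\Phi_{j-1}+k_j\Phi_{j-1}^*,
  \qquad \Phi_j^*:=z^j\Phi_j^{\#}.
  \label{eq:szego}
\end{equation}

\begin{theorem}
\label{thm:reflection}
If $\re\lambda_i<0$ for all $i$, then $k_j>0$ for $1\le j\le n$.
\end{theorem}

\begin{theorem}
\label{thm:diagonal}
Let $Q\succeq0$ be diagonal and nonzero.
\begin{enumerate}
\item[(a)] If $\re\lambda_i\le0$ for all $i$, then $X$ is completely positive, hence entrywise nonnegative. If $\re\lambda_i<0$ for all $i$, then every entry of $X$ is strictly positive.
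\item[(b)] If $\lambda\in\DD$ and $\re\lambda>0$, then $X_{12}<0$ for $a(z)=(z-\lambda)(z-\bar\lambda)$.
\end{enumerate}
\end{theorem}

Thus $\{\lambda\in\DD:\re\lambda\le0\}$ is the largest conjugation-symmetric spectral region that guarantees entrywise nonnegativity for $Q=I$.

\begin{theorem}
\label{thm:all}
For $n\ge2$, the following are equivalent.
\begin{enumerate}
\item[(i)] For every $Q\succeq0$, the solution of \eqref{eq:stein} is entrywise nonnegative.
\item[(ii)] For every $Q\succeq0$, that solution satisfies $XA+A^{\T}X\preceq0$.
\item[(iii)] The eigenvalues of $A$ satisfy
\[
  \sum_{i=1}^n\arctan\frac{-2\re\lambda_i}{1-|\lambda_i|^2}\ge\frac{(n-1)\pi}{2}.
\]
\end{enumerate}
\end{theorem}

For $n=2$, condition (iii) reads $\sigma_1+\sigma_2\ge1$. For $a(z)=(z+r)^n$ it reads $r\ge\tan\frac{(n-1)\pi}{4n}$. It fails for all sufficiently high powers of any fixed $a$. Hence Theorem~\ref{thm:diagonal}(a) cannot be extended to all $Q\succeq0$ by shrinking the spectral region.

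\begin{remark}
The partial autocorrelations of the stationary autoregression with characteristic polynomial $a$ are $-k_1,\ldots,-k_n$. By Theorem~\ref{thm:reflection} they are all negative when the characteristic roots have negative real parts. Replacing $z$ by $-z$ shows that they alternate strictly in sign when the roots have positive real parts.
\end{remark}

\section{Schur parameters: variations and sum rules}
\label{sec:schur}

Let $B=\sum b_lz^l$ be holomorphic and bounded by one on $\DD$, with real coefficients. Its degree is its number of zeros if it is a finite Blaschke product, and $\infty$ otherwise. The Schur algorithm
\[
  B_0=B,\qquad \gamma_l=B_l(0),\qquad
  B_l=\frac{\gamma_l+zB_{l+1}}{1+\gamma_lzB_{l+1}}
\]
defines $\gamma_l=\gamma_l(B)$ for $l\le\deg B$, with $|\gamma_l|<1$ for $l<\deg B$. Where it is defined, $\gamma_l$ is a smooth function of $b_0,\ldots,b_l$. For $B=\Phi_n/\Phi_n^*$, \eqref{eq:szego} gives $\gamma_l=k_{n-l}$ for $l<n$.

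Starting from $P_0=0$ and $C_0=1$, set
\begin{gather*}
  P_{l+1}=P_l+\gamma_lz^lC_l^{\#},\qquad
  C_{l+1}=C_l+\gamma_lz^lP_l^{\#},\\
  \Pi_l=\prod_{i<l}(1-\gamma_i^2),\qquad
  D_l=\prod_{i<l}(1+\gamma_izB_{i+1}),
\end{gather*}
and $S_l=z^lP_l^{\#}/C_l$. For $l\ge1$, the polynomials $P_l,C_l$ have degree less than $l$, and the moduli of their coefficients sum to at most $2^l$. Moreover,
\[
  C_l(0)=1,\quad [z^{l-1}]P_l=\gamma_{l-1},\quad
  C_l'(0)=\sum_{i=1}^{l-1}\gamma_{i-1}\gamma_i.
\]
Induction on $l$ gives
\begin{gather}
  C_lC_l^{\#}-P_lP_l^{\#}=\Pi_l,\qquad D_l=C_l(1+S_lB_l),
  \label{eq:wall1}\\
  C_lB-P_l=\frac{\Pi_lz^lB_l}{D_l},\qquad
  C_l^{\#}-P_l^{\#}B=\frac{\Pi_l}{D_l},
  \label{eq:wall2}
\end{gather}
and $S_{l+1}=z(\gamma_l+S_l)/(1+\gamma_lS_l)$. So $S_l$ has the Schur parameters $0,\gamma_{l-1},\ldots,\gamma_0,0,0,\ldots$. On $\overline{\DD}$ we have $C_l\ne0$ and $|S_l/z|<1$.

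Fix $1\le m\le\deg B$ and write $P,C,S,\Pi$ for $P_m,C_m,S_m,\Pi_m$. Identify polynomials of degree less than $m$ with their coefficient vectors. Let $\mathcal B$ be the $m\times m$ lower triangular Toeplitz matrix of $B$, and put $G:=I-\mathcal B^{\T}\mathcal B$.

\begin{lemma}
\label{lem:gram}
We have $P=\mathcal BC$, $GC=\Pi e_1$ and $\|G^{-1}\|\le m4^m/\Pi$. If real polynomials $\alpha,\beta$ of degree less than $m$ satisfy
\[
  \alpha B-\beta=c_0z^m+O(z^{m+1}),\qquad
  \alpha^{\#}-\beta^{\#}B=c_1+O(z),
\]
then $c_0=c_1\gamma_m$.
\end{lemma}

\begin{proof}
The first two identities restate \eqref{eq:wall2}. Applied to the trailing principal blocks of $G$, they show that the vectors $z^{m-l}C_l$, $1\le l\le m$, are $G$-orthogonal with squared $G$-norms $\Pi_l\ge\Pi$. This gives the bound on $G^{-1}$. The hypotheses on $\alpha,\beta$ imply $\beta=\mathcal B\alpha$ and $G\alpha=c_1e_1$. Hence $(\alpha,\beta)=(c_1/\Pi)(C,P)$, and \eqref{eq:wall2} yields $c_0=c_1\gamma_m$.
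\end{proof}

We now introduce the class in which the minimization takes place. Let $\Omega:=\{|x|\le1,\ \re x\ge0\}$ and $\Gamma:=\{|x|=1,\ \re x\ge0\}$. Let $\cH$ consist of the functions
\[
  B(z)=\prod_i\frac{z+x_i}{1+x_iz}\,
  \exp\Bigl(-\int_\Gamma\frac{1-xz}{1+xz}\,d\eta(x)\Bigr).
\]
Here the $x_i$ are nonzero points of $\Omega\setminus\Gamma$ with $\sum(1-|x_i|)<\infty$, and $\eta$ is a finite positive measure. Both are symmetric under conjugation, and conjugate factors are multiplied together. Note that $B(0)>0$.

Associate with $B$ the measure $\nu_B:=\sum(1-|x_i|)\delta_{x_i}+\eta$. For $\re z>0$, $\log B(z)$ is the integral against $\nu_B$ of a kernel that is continuous on $\Omega$ and negative at $z=1/2$. This gives the following standard facts. Finite products are dense in $\cH$. A limit of members of $\cH$ is either $0$ or $z^d\tilde B$ with $\tilde B\in\cH$. In the second case the measures converge weakly, and the functions converge on $\re z>0$ as well.

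For a real function $f$ that vanishes on $\Gamma$, put
\[
  \langle f\rangle_B:=\sum_if(x_i)
  +\int_\Gamma\frac{d}{ds}f(e^{-s}x)\Big|_{s=0}\,d\eta(x).
\]
Expanding $\log B$ shows that, for every real Laurent polynomial $\psi$ with $\psi^{\#}=-\psi$,
\begin{equation}
  \langle\re\psi\rangle_B=-[z^0]\,\psi(-z)\frac{zB'(z)}{B(z)}.
  \label{eq:pairing}
\end{equation}
Set $v(x):=1/x-x$, $y(x):=1/x+x$ and
\[
  p(B):=\langle\re v\rangle_B=B'(0)/B(0)\ge0.
\]
We have $p(B)=0$ exactly when $\nu_B$ is carried by the imaginary axis, that is, when $B$ is even.

The following \emph{elementary variations} preserve $\cH$ for small $s\ge0$, and finitely many of them can be performed at once.
\begin{enumerate}
\item[(V1)] Replace $x_i$ by $x_ie^{s\omega}$, and its conjugate accordingly. Here $\omega$ is real if $x_i$ is real or imaginary, and arbitrary otherwise.
\item[(V2)] Add $s(\delta_x+\delta_{\bar x})$ to $\eta$, where $x\in\Gamma$.
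\item[(V3)] Replace $\eta$ by $(1\pm s)\eta$.
\end{enumerate}
The derivative at $s=0$ is denoted by $\delta$.

For the rest of this section, let $B\in\cH$ and $\gamma_m(B)=0$. Define $R(x):=-S(-x)$, $L(x):=-R(1/x)$ and
\[
  g_1=\frac{L+R}{1+LR},\quad
  g_2=\frac{L-R}{1+LR},\quad
  g_3=\frac{1-LR}{1+LR}.
\]
With $F:=z^mP^{\#}C^{\#}$, \eqref{eq:wall1} gives, at $x=-z$,
\begin{equation}
  g_1=\frac{F^{\#}-F}{\Pi},\quad
  g_2=\frac{F^{\#}+F}{\Pi},\quad
  g_3-1=\frac{2PP^{\#}}{\Pi}.
  \label{eq:laurent}
\end{equation}
On $\Gamma$ we have $L=-\bar R$. Dividing the two identities in \eqref{eq:wall2} at a zero of $B$ gives $L(x_i)=-B_m(-x_i)$. Since $B_m(0)=0$, Schwarz's lemma yields
\begin{equation}
  |L(x_i)|\le|x_i|,\qquad |R(x_i)|\le|x_i|.
  \label{eq:schwarz}
\end{equation}

\begin{lemma}
\label{lem:sumrules}
We have
\begin{equation}
  \langle\re g_1\rangle_B=0,\qquad
  \langle\re[v(g_3-1)]\rangle_B=2\sum_{l=1}^{m-1}\gamma_{l-1}\gamma_l.
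  \label{eq:sumrules}
\end{equation}
Under (V1), the pair $(\delta\gamma_m,\delta p)$ is a positive multiple of $\re[\omega\,(g_2(x_i),-y(x_i))]$. Under a variation $\delta\eta$ of $\eta$, it equals $\int(-g_2,y)\,d(\delta\eta)$.
\end{lemma}

\begin{proof}
Let $\delta$ be either an elementary variation or the operator $z\,d/dz$. Put $h:=\delta B/B$ and $\Xi:=[z^m](C\,\delta P-P\,\delta C)$. By \eqref{eq:wall2}, $B=P/C+\Pi\gamma_mz^m+O(z^{m+1})$. Applying $\delta$ and multiplying by $z^{-m}C^2$ gives
\[
  [z^0]F^{\#}h=\Xi+\Pi\,\delta\gamma_m,
\]
where the last term is absent for $\delta=z\,d/dz$. Next, $C^{\#}-P^{\#}B$ and its image under $\delta$ are regular at the origin. Therefore
\[
  P^{\#}C^{\#}h=P^{\#}\delta(C^{\#})-C^{\#}\delta(P^{\#})+O(z^{1-m}).
\]
A variation commutes with $\#$, whereas $z\,d/dz$ anticommutes with it. So $[z^0]Fh$ equals $-\Xi$ in the first case and $\Xi$ in the second.

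The second case, with \eqref{eq:pairing} and \eqref{eq:laurent}, gives $\langle\re g_1\rangle_B=0$. The first gives $\delta\gamma_m=[z^0]g_2(-z)h$. Now
\[
  h_x:=x\frac{\partial}{\partial x}\log\frac{z+x}{1+xz}
  =1+\sum_{l\ge1}(x^l+x^{-l})(-z)^l
\]
satisfies $[z^0]g_2(-z)h_x=g_2(x)$, and a variation of $\eta$ has $h=-\int h_x\,d(\delta\eta)$. Also $xv'(x)=-y(x)$. This proves the variation formulas.

Finally, we may replace $B$ by $P/C$ when applying \eqref{eq:pairing} to $v(g_3-1)$. By \eqref{eq:wall1}, the result is
\[
  \frac2\Pi[z^0](1-z^2)\Bigl(P'P^{\#}-C'C^{\#}+\Pi\frac{C'}{C}\Bigr).
\]
Every real polynomial $f$ satisfies $[z^0](1-z^2)f'f^{\#}=[z^1]ff^{\#}$. The first two terms therefore cancel by \eqref{eq:wall1}, leaving $2C'(0)$.
\end{proof}

\begin{lemma}
\label{lem:insert}
For $0<t<1$, let $I_t:=(z^2+t^2)/(1+t^2z^2)$. Then $\gamma_m(BI_t)$ is a positive multiple of $\re R(it)$.
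\end{lemma}

\begin{proof}
Put $\rho:=S(it)=-\overline{R(it)}$. Since $|\rho|<t$,
\[
  \Delta:=t^2(1-|\rho|^2)^2-(1-t^2)^2(\im\rho)^2>0.
\]
Let $r(z)=r_0+r_1z$, where
\begin{align*}
  r_0&=(1-t^4)(1-|\rho|^2)\re\rho/\Delta,\\
  r_1&=(1-t^4)(|\rho|^2-t^2)\im\rho/(t\Delta).
\end{align*}
Let $q$ be the monic real quadratic with $q(it)+r(it)\rho=0$. Direct substitution shows that also $q^{\#}(it)\rho+r^{\#}(it)=0$. These two relations say that
\[
  \alpha:=\frac{qC+rz^mP^{\#}}{z^2+t^2},\qquad
  \beta:=\frac{qP+rz^mC^{\#}}{1+t^2z^2}
\]
are polynomials, necessarily of degree less than $m$. By \eqref{eq:wall2} and $\gamma_m=0$,
\begin{align*}
  \alpha BI_t-\beta&=-r_0\Pi z^m+O(z^{m+1}),\\
  \alpha^{\#}-\beta^{\#}BI_t&=\Pi+O(z).
\end{align*}
Lemma~\ref{lem:gram}, applied to $BI_t$, gives $\gamma_m(BI_t)=-r_0$.
\end{proof}

\section{Positivity of the reflection coefficients}
\label{sec:positivity}

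We prove, for every $m\ge0$, the statement
\[
  (\mathrm N_m):\quad \gamma_m(B)\ge0
  \ \text{ for all }B\in\cH\text{ with }\deg B\ge m.
\]
The main step is the following estimate at a stationary point.

\begin{lemma}
\label{lem:stationary}
Let $B=VE$ with $V,E\in\cH$ and $\gamma_m(B)=0$. Suppose that $\re R(it)\ge0$ for $0<t<1$. Suppose also that, for some $\mu\ge0$, every elementary variation of $V$ satisfies $\delta\gamma_m+\mu\,\delta p\ge0$. Write $\mu=\kappa/(1-\kappa^2)$ with $0\le\kappa<1$, and put
\[
  w(x):=2\re\bigl(\arctan R(x)+\arctan\kappa x\bigr).
\]
Then $w\ge0$ on $\Omega$. If $w(1/2)\ge w_0>0$, then
\begin{align}
  \int(1-|R(x)|)\re x\,d\nu_V(x)&\le K\langle\re g_1\rangle_V,
  \label{eq:est1}\\
  \langle\re[v(g_3-1)]\rangle_V&\le K\langle\re g_1\rangle_V,
  \label{eq:est2}
\end{align}
where $K$ depends only on $w_0$.
\end{lemma}

\begin{proof}
For $|u|<1$,
\[
  2\re\arctan u=\arctan\frac{2\re u}{1-|u|^2}\in\Bigl(-\frac\pi2,\frac\pi2\Bigr).
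\]
By (V2) and Lemma~\ref{lem:sumrules}, on $\Gamma$ we have
\begin{equation}
  0\le\mu y-g_2=\frac{2\re\kappa x}{1-\kappa^2}+\frac{2\re R}{1-|R|^2}.
  \label{eq:arc}
\end{equation}
So $w\ge0$ on $\Gamma$. By hypothesis, $w\ge0$ on the segment $[-i,i]$. The maximum principle gives $w\ge0$ on $\Omega$. Since $v$ maps the interior of $\Omega$ conformally onto the right half-plane, Harnack's inequality gives
\begin{equation}
  w(x)\ge cw_0(1-|x|^2)\re x\qquad(x\in\Omega).
  \label{eq:harnack}
\end{equation}

Let $x$ be one of the points $x_i$ of $V$. By (V1),
\begin{equation}
  g_2=\mu y\ \text{ if }\re x>0,\qquad
  \re g_2=0\ \text{ if }\re x=0.
  \label{eq:kkt}
\end{equation}
Define $Z_\pm:=g_3\pm ig_1$. The definitions give
\[
  Z_\pm=(1\pm ig_2)e^{\pm2i\arctan R},\qquad
  \frac2{Z_\pm}=\frac{1\mp iL}{1\pm iL}+\frac{1\mp iR}{1\pm iR}.
\]
The second identity and \eqref{eq:schwarz} show that $\re Z_\pm>0$. We claim that
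\begin{equation}
  w\le\pm\arg Z_\pm<\pi/2.
  \label{eq:angle}
\end{equation}
By conjugation symmetry it suffices to treat $Z_+$. If $\re x=0$, then $1+ig_2$ is real. It is positive because $\re Z_+>0$, and so $\arg Z_+=w$.

If $\re x>0$, put $\theta_1:=\arg(1+i\mu y)\in[0,\pi)$ and $\theta_2:=2\re\arctan\kappa x\in[0,\pi/2)$. The identity
\[
  (1+i\mu y)\frac{1-i\kappa x}{1+i\kappa x}
  =\frac{1+\kappa^2+i\kappa v}{1-\kappa^2}
\]
and $\re v\ge0$ give $\theta_1\ge\theta_2$. Hence $\theta_1+2\re\arctan R$ is an argument of $Z_+$ in $[w,3\pi/2)$. As $\re Z_+>0$, this proves \eqref{eq:angle}.

We have $2\re g_1=\im Z_+-\im Z_-$ and $2g_3=Z_++Z_-$. Also
\[
  |Z_+|+|Z_-|\ge\frac{1-|R|}{1+|R|}\bigl(|1+ig_2|+|1-ig_2|\bigr)\ge1-|R|.
\]
Thus \eqref{eq:angle} implies
\begin{equation}
  \re g_1\ge|\im g_3|,\qquad
  \re g_1\ge\frac w\pi\max\{2|g_3|,\,1-|R|\}.
  \label{eq:pointwise}
\end{equation}
With \eqref{eq:harnack}, this gives
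\begin{equation}
  (1-|R|)(1-|x|^2)\re x\le K\re g_1.
  \label{eq:pw1}
\end{equation}

We next show that
\begin{equation}
  \re[v(g_3-1)]\le K\re g_1.
  \label{eq:pw2}
\end{equation}
If $|x|\ge1/2$, the left side is at most $|g_3|\re v+|v|\,|\im g_3|$. Here $\re v\le Kw$ by \eqref{eq:harnack}, so \eqref{eq:pointwise} applies.

If $|x|<1/2$, then \eqref{eq:schwarz}, \eqref{eq:harnack} and \eqref{eq:pointwise} bound $w$ and $\re x$ by $K\re g_1$. The definition of $w$ then bounds $|\re R|$ in the same way. So is $|\re L|$ bounded, because
\[
  |1+LR|^2\re g_1=(1+|R|^2)\re L+(1+|L|^2)\re R.
\]
Now
\[
  v(g_3-1)=-2\,\frac{LR}{x}\cdot\frac{1-x^2}{1+LR}.
\]
Both fractions are bounded. By \eqref{eq:schwarz}, the real part of the first and the imaginary part of the second have modulus at most $K(|\re L|+|\re R|+\re x)$. This proves \eqref{eq:pw2}.

Finally, let $x_0$ lie in the support of the measure $\eta$ of $V$. By (V3), equality holds in \eqref{eq:arc} at $x_0$. If $x_0\ne\pm i$, then $\mu y-g_2$ has a double zero there. If $x_0=\pm i$, then $\re g_2(e^{-s}x_0)$ is even in $s$ and vanishes at $s=0$. In either case \eqref{eq:kkt} holds at $x=e^{-s}x_0$ up to $O(s^2)$, and $|L(x)|<1$ for small $s$. The argument above then gives \eqref{eq:angle}--\eqref{eq:pw2} at $x$, up to $O(s^2)$. Both sides of \eqref{eq:pw1} and \eqref{eq:pw2} vanish at $s=0$, so the inequalities pass to the derivatives in $s$. Summing over the $x_i$ and integrating over $x_0$ gives \eqref{eq:est1} and \eqref{eq:est2}.
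\end{proof}

\begin{lemma}
\label{lem:strict}
Assume $(\mathrm N_m)$, where $m\ge1$, and let $B\in\cH$.
\begin{enumerate}
\item[(a)] If $B$ is not even and $\deg B\ge m$, then $\gamma_m(B)>0$.
\item[(b)] If $B$ is even and $\deg B\ge2m$, then $\gamma_{2m}(B)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\gamma_m(B)=0$. By $(\mathrm N_m)$ and Lemma~\ref{lem:insert}, Lemma~\ref{lem:stationary} applies with $E=1$ and $\mu=0$. We have $R(0)=0$, and $R\not\equiv0$ because $\gamma_0>0$. Hence $w\not\equiv0$, and so $w(1/2)>0$. By \eqref{eq:sumrules} and \eqref{eq:est1}, $\nu_B$ is carried by the imaginary axis. This proves (a).

In (b), $B(z)=\tilde B(z^2)$, where $\tilde B\in\cH$ is nonconstant and $\nu_{\tilde B}$ is carried by $(0,1]$. So $\tilde B$ is not even, and $\gamma_{2m}(B)=\gamma_m(\tilde B)>0$.
\end{proof}

The next two lemmas control the ways in which a sequence of counterexamples can degenerate.

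\begin{lemma}
\label{lem:origin}
Let $m\ge2$ be even. Consider a convergent sequence in $\cH$ along which $\gamma_m\le0$ and $p$ is bounded. Its limit is $z^d\tilde B$, where $\tilde B\in\cH$ and $d\le m-2$ is even.
\end{lemma}

\begin{proof}
The coefficient of $z^m$ in \eqref{eq:wall2} shows that each member satisfies
\begin{equation}
  b_m<2^{m+1}\max_{l<m}|b_l|.
  \label{eq:bm}
\end{equation}
We may replace the members by nearby finite products, retaining \eqref{eq:bm} and the boundedness of $p$. Grouping conjugate factors, we write
\[
  \frac{B(z)}{b_0}=\prod_i\Bigl(1+\frac{\pi_iz+q_iz^2}{d_i(z)}\Bigr).
\]
A real $x$ has $\pi_i=v(x)$, $q_i=0$ and $d_i=1+xz$. A conjugate pair has $\pi_i=2\re v(x)$, $q_i=|x|^{-2}-|x|^2$ and $d_i=(1+xz)(1+\bar xz)$. In particular, $\pi_i\ge0$ and $\sum\pi_i=p(B)$.

Let $s_j$ be the $j$th elementary symmetric function of the $q_i$, and put $M:=\max_{j<m/2}s_j$. Expanding the product gives $b_l/b_0=O(M)$ for $l<m$, and $b_m/b_0=s_{m/2}+O(M)$. The constants depend only on $m$ and the bound on $p$. By \eqref{eq:bm}, $s_{m/2}\le KM$.

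Let $T$ be the sum of the $q_i$ with the $m/2-1$ largest omitted. Then $js_j\ge Ts_{j-1}$ for $j\le m/2$, and so $T$ is bounded. Apart from at most $m/2-1$ conjugate pairs, the moduli of the zeros therefore have product at least $e^{-p(B)-T}\ge c$. The conclusion follows.
\end{proof}

For $m\ge2$ and $\varepsilon>0$, let $E_\varepsilon\in\cH$ be the Blaschke product of degree $2m$ whose points $x_i$ are $e^{-\varepsilon\pm ij\pi/(4m)}$, $1\le j\le m$. Then $E_\varepsilon\to1$ as $\varepsilon\to0$.

\begin{lemma}
\label{lem:degenerate}
Let $m\ge2$. Suppose that functions $B=VE_\varepsilon$, $V\in\cH$, converge along a sequence $\varepsilon\to0$ to a Blaschke product $B_*$ of degree $d_*<m$. Suppose that $\gamma_l(B)\to\bar\gamma_l$ for $l\le m+1$. Then:
\begin{enumerate}
\item[(a)] $\bar\gamma_l=\gamma_l(B_*)$ for $l\le d_*$, and $\bar\gamma_{d_*}=1$.
\item[(b)] If $d_*<l\le m$, then $\bar\gamma_l\ge0$, and $\bar\gamma_l=0$ implies $\bar\gamma_{l-1}=\bar\gamma_{l+1}=1$.
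\item[(c)] If $\bar\gamma_m=0$, then $\varepsilon/\Pi_m(B)\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from continuity and $B_*(1)=1$. For the rest we may assume, by approximation, that each $V$ is a finite product. On the unit circle, \eqref{eq:wall1} and \eqref{eq:wall2} give, for $l\ge1$,
\[
  \varrho_l:=\frac{\Pi_l}{|D_l|^2}
  =\frac{|C_l^{\#}-P_l^{\#}B|^2}{\Pi_l}
  =\re\frac{1-S_lB_l}{1+S_lB_l}.
\]
So $\varrho_l\,d\theta/2\pi$ is a probability measure. If $S_lB_l=u_1z+u_2z^2+\cdots$, then $\cos\theta$ and $\cos2\theta$ have means $-u_1$ and $u_1^2-u_2$. Here $u_1=\gamma_{l-1}\gamma_l$, and $u_2=\gamma_{l-1}\gamma_{l+1}+O(|\gamma_l|)$.

Differentiating the Schur algorithm on the circle gives $|B'|=\sum_{l=1}^{\deg B}\varrho_l$. On compact subsets of the open right semicircle, $|B'|$ and $\varrho_1,\ldots,\varrho_{d_*}$ converge uniformly to the same quantities for $B_*$. Hence $\varrho_l\to0$ there for $l>d_*$.

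For $d_*<l\le m$, every weak limit of $\varrho_l\,d\theta/2\pi$ is thus carried by $\cos\theta\le0$. It follows that $\bar\gamma_{l-1}\bar\gamma_l\ge0$. If $\bar\gamma_l=0$, the limit is carried by $\pm i$, and the mean of $\cos2\theta$ gives $\bar\gamma_{l-1}\bar\gamma_{l+1}=1$. Starting from $\bar\gamma_{d_*}=1$, we obtain (b) by induction on $l$.

For (c), let $\lambda$ be a zero of $E_\varepsilon$. The function $\sqrt{\Pi}/D_m$ is holomorphic on $\overline{\DD}$ and equals $C^{\#}(\lambda)/\sqrt\Pi$ at $\lambda$. Therefore
\[
  (1-|\lambda|^2)\frac{|C(1/\lambda)|^2}{\Pi}
  \le\int\frac{(1-|\lambda|^2)^2}{|e^{i\theta}-\lambda|^2}\,
  \varrho_m\,\frac{d\theta}{2\pi}.
\]
The kernel is at most $4$ and tends to zero uniformly near $\pm i$, where $\varrho_m$ concentrates. So the right side tends to zero. Since $C(0)=1$ and $\deg C<m$, we have $|C(1/\lambda)|\ge c$ at one of the $2m$ uniformly separated zeros of $E_\varepsilon$. This proves (c).
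\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reflection}]
The statements $(\mathrm N_0)$ and $(\mathrm N_1)$ hold, because $\gamma_0>0$ and $\gamma_1=\gamma_0p(B)/(1-\gamma_0^2)$. Let $m\ge2$ be even, and assume $(\mathrm N_l)$ for $l\le\max\{m-2,1\}$. It suffices to prove $(\mathrm N_m)$. Indeed, $(\mathrm N_{m-1})$ then follows from
\[
  \gamma_{m-1}(B)=\gamma_m(zB)
  =\lim_{x\downarrow0}\gamma_m\Bigl(\frac{z+x}{1+xz}B\Bigr).
\]
By Lemma~\ref{lem:strict}, wherever these parameters are defined,
\begin{equation}
\begin{aligned}
  &\gamma_l>0\text{ on }\cH\text{ for even }l\le m-2,\\
  &\gamma_m>0\text{ on the even members of }\cH.
\end{aligned}
  \label{eq:induction}
\end{equation}
Suppose that $\gamma_m(B^\dagger)<0$ for some $B^\dagger\in\cH$.

\emph{Step 1: an extremal problem.} For small $\varepsilon$, minimize $p(V)$ over all $V\in\cH$ with $\gamma_m(VE_\varepsilon)\le0$. The function $B^\dagger$ is feasible. By Lemma~\ref{lem:origin}, a minimizing sequence has a limit $z^d\tilde V$, with $\tilde V\in\cH$ and $d\le m-2$ even. Continuity gives $\gamma_{m-d}(\tilde VE_\varepsilon)\le0$, so $d=0$ by \eqref{eq:induction}. Thus a minimizer $V$ exists, and $p(V)\le p(B^\dagger)$. Put $B:=VE_\varepsilon$.

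Let $\varepsilon\to0$, passing to subsequences as needed. By Lemma~\ref{lem:origin}, $B\to B_*=z^d\tilde B$, again with $\tilde B\in\cH$ and $d\le m-2$ even. We may assume that $\gamma_l(B)\to\bar\gamma_l$ for $l\le m+1$.

Call the limit \emph{regular} if $\deg B_*\ge m$, and \emph{degenerate} otherwise. In the regular case, $\Pi\ge c$ and $\gamma_{m-d}(\tilde B)\le0$. By \eqref{eq:induction}, a regular limit is therefore not even. In the degenerate case, Lemma~\ref{lem:degenerate} gives $\bar\gamma_m=0$ and $\bar\gamma_{m-1}=1$. In both cases
\begin{equation}
  \varepsilon/\Pi\to0.
  \label{eq:small}
\end{equation}

\emph{Step 2: the minimum is positive.} Suppose that $p(V)=0$ along a subsequence. Then $V$ and $B_*$ are even, so the limit is degenerate. With $J:=\operatorname{diag}(1,-1,1,\ldots)$, we have $J\mathcal BJ=\mathcal B+O(\varepsilon)$. Lemma~\ref{lem:gram} gives $G(JC-C)=O(\varepsilon)$, and so $JC-C\to0$ by \eqref{eq:small}. Then $JP-P\to0$ as well. As $m-1$ is odd, $\gamma_{m-1}=[z^{m-1}]P\to0$, contrary to $\bar\gamma_{m-1}=1$.

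\emph{Step 3: stationarity.} Since $p(V)>0$, some elementary variation has $\delta p<0$: move a point $x_i$ with $\re x_i>0$ radially outward, or shrink $\eta$. Hence the constraint is active, that is, $\gamma_m(B)=0$. Moreover, $p(VI_t)=p(V)$. If $\gamma_m(BI_t)$ were negative, the same variation of $VI_t$ would contradict minimality. So $\re R(it)\ge0$ by Lemma~\ref{lem:insert}.

The pairs $(\delta\gamma_m,\delta p)$ generate a convex cone in $\mathbb R^2$ that misses the open negative quadrant. Separation gives $\mu_0,\mu\ge0$, not both zero, with $\mu_0\delta\gamma_m+\mu\,\delta p\ge0$ for all elementary variations. A variation with $\delta p<0$ shows that $\mu_0>0$, so we may take $\mu_0=1$. Thus Lemma~\ref{lem:stationary} applies.

We claim that $w(1/2)$ stays bounded away from zero. Otherwise, along a subsequence, Harnack's inequality gives $w\to0$ inside $\Omega$, and $\kappa\to\kappa_*\in[0,1]$. Since $R(0)=0$, it follows that $R\to-\kappa_*x$. In the degenerate case this contradicts $R'(0)=\gamma_{m-1}\to1$. In the regular case, the Schur parameters of $S$ show that $\gamma_0(B_*)=\cdots=\gamma_{m-2}(B_*)=0$. This contradicts $d\le m-2$.

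\emph{Step 4: the sum rules.} By \eqref{eq:laurent}, $g_1$ and $v(g_3-1)$ are Laurent polynomials of degree at most $m$, with coefficients $O(1/\Pi)$. Their real parts vanish on $\Gamma$. So the factor $E_\varepsilon$ contributes $O(\varepsilon/\Pi)$ to each sum in \eqref{eq:sumrules}. By \eqref{eq:small}, $\langle\re g_1\rangle_V\to0$. Now \eqref{eq:est1}, \eqref{eq:est2} and \eqref{eq:sumrules} give
\begin{equation}
  \int(1-|R|)\re x\,d\nu_V\to0,\qquad
  \sum_{l=1}^{m-1}\bar\gamma_{l-1}\bar\gamma_l\le0.
  \label{eq:final}
\end{equation}
In the regular case, $1-|R|\ge c$ on $\overline{\DD}$. In the degenerate case, $1-|R|\ge1-|x|$, and the limit of $\nu_V$ has no mass on $\Gamma$. In either case that limit is carried by the imaginary axis, and so $B_*$ is even.

By Step 1, the limit must be degenerate. Its degree $d_*$ is even, and its odd Schur parameters vanish. Together with Lemma~\ref{lem:degenerate}, this shows that all terms of the sum in \eqref{eq:final} are nonnegative, hence zero. Starting from $\bar\gamma_{d_*}=1$ and using Lemma~\ref{lem:degenerate}(b) repeatedly, we get
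\[
  \bar\gamma_{d_*+1}=0,\quad\bar\gamma_{d_*+2}=1,\quad\ldots,\quad\bar\gamma_m=1.
\]
This contradicts $\bar\gamma_m=0$ and proves $(\mathrm N_m)$.

Under the hypothesis of the theorem, $B=\Phi_n/\Phi_n^*$ belongs to $\cH$ and is not even. Hence $k_n=B(0)>0$, and Lemma~\ref{lem:strict}(a) gives $k_j=\gamma_{n-j}(B)>0$ for $1\le j<n$.
\end{proof}

\section{Proof of the result for diagonal forcing}
\label{sec:diagonal}

\begin{proof}[Proof of Theorem~\ref{thm:diagonal}]
Let $Q=\operatorname{diag}(q_1,\ldots,q_n)$ and $\xi_t:=(A^{\T})^te_1$. Since $\xi_t=e_{t+1}$ for $t<n$,
\begin{equation}
  X=\operatorname{diag}(q_1,q_1+q_2,\ldots,q_1+\cdots+q_n)+(\operatorname{tr}Q)\,M,
  \label{eq:split}
\end{equation}
where $M:=\sum_{t\ge n}\xi_t\xi_t^{\T}$.

Let $\Lambda f:=(f-f(0))/z$ and $f_i:=\Lambda^{n-i+1}\Phi_n^*$. The $i$th entries of the $\xi_t$ obey the recurrence with characteristic polynomial $a$. This gives
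\[
  \sum_{t\ge n}(\xi_t)_iz^{t-n}=-f_i(z)/\Phi_n^*(z).
\]
By Parseval's identity, $M$ is the Gram matrix of $f_1,\ldots,f_n$ for the measure $d\theta/(2\pi|a(e^{i\theta})|^2)$. The polynomials $\Phi_0,\ldots,\Phi_n$ are orthogonal for this Bernstein--Szeg\H{o} measure \citep{Simon2005}.

Reversing \eqref{eq:szego} gives $\Phi_j^*=\Phi_{j-1}^*+k_jz\Phi_{j-1}$. Hence, for $j\ge1$,
\[
  \Lambda\Phi_j^*=\sum_{l=1}^jk_l\Phi_{l-1},\qquad
  \Lambda\Phi_j=\Phi_{j-1}+k_j\sum_{l=1}^{j-1}k_l\Phi_{l-1}.
\]
If all $\re\lambda_i<0$, Theorem~\ref{thm:reflection} shows that $f_i$ is a combination of $\Phi_0,\ldots,\Phi_{i-1}$ with strictly positive coefficients. Thus $M=NN^{\T}$, where $N$ is lower triangular with positive entries on and below the diagonal. If all $\re\lambda_i\le0$, then $k_j\ge0$ by continuity, and $N$ is nonnegative. Part (a) now follows from \eqref{eq:split}.

For $n=2$, solving \eqref{eq:stein} gives
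\[
  X_{12}=\frac{(\operatorname{tr}Q)\,\sigma_1\sigma_2}
  {(1-\sigma_2)\bigl((1+\sigma_2)^2-\sigma_1^2\bigr)},
\]
as found by \citet{WCC2026} for $Q=I$. The denominator is positive. In (b), $\sigma_1<0<\sigma_2$, and so $X_{12}<0$.
\end{proof}

\section{Arbitrary positive-semidefinite forcing}
\label{sec:general}

We use two published results. The first is the theorem of \citet{WCC2026}: if $A$ is a real Hurwitz companion matrix and $Q\succeq0$, the solution of \eqref{eq:lyap} is entrywise nonnegative. The second is Szeg\H{o} quadrature \citep{JNT1989}. For $|\tau|=1$, the equation $z\Phi_n=\tau\Phi_n^*$ has $n+1$ distinct unimodular roots. With suitable positive weights, they integrate trigonometric polynomials of degree at most $n$ exactly against $d\theta/(2\pi|a|^2)$.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
For polynomials $u$ of degree less than $n$, put
\[
  \mathcal Q(u):=\int_{-\pi}^{\pi}\cos\theta\,
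  \Bigl|\frac{u(e^{i\theta})}{a(e^{i\theta})}\Bigr|^2\frac{d\theta}{2\pi}.
\]
Consider the condition (iv): $\mathcal Q(u)\le0$ for all real $u$. The form has a real symmetric matrix, so it makes no difference if complex $u$ are allowed.

\emph{(ii)$\Leftrightarrow$(iv).} Let $Q=bb^{\T}$ and $\xi\in\mathbb R^n$, and write $b^{\T}(zI-A)^{-1}\xi=u(z)/a(z)$. Parseval's identity gives
\begin{equation}
  \xi^{\T}XA\xi=\sum_{t\ge0}(b^{\T}A^t\xi)(b^{\T}A^{t+1}\xi)=\mathcal Q(u).
  \label{eq:form}
\end{equation}
If $\xi$ is cyclic for $A$, as $e_n$ is, then every real $u$ arises from some $b$. The equivalence follows by linearity in $Q$.

\emph{(iii)$\Leftrightarrow$(iv).} The argument of $z\Phi_n/\Phi_n^*$ increases strictly along the unit circle. Integrating Poisson kernels shows that its increase along the right semicircle is
\[
  \Theta=(n+1)\pi+2\sum_{i=1}^n\arctan\frac{2\re\lambda_i}{1-|\lambda_i|^2}.
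\]
So (iii) says that $\Theta\le2\pi$. Choose $\tau$ so that the point $i$ is a quadrature node. If $\Theta\le2\pi$, no node has positive real part, and (iv) follows. If $\Theta>2\pi$, some node $\zeta$ has positive real part. A polynomial $u$ of degree $n-1$ that vanishes at the nodes other than $\zeta$ and $i$ then has $\mathcal Q(u)>0$.

\emph{(ii)$\Rightarrow$(i).} By the above, (iii) holds. Each of its $n$ terms is less than $\pi/2$, so each is positive, and $A$ is Hurwitz. By (ii), $X$ solves \eqref{eq:lyap} with a positive-semidefinite forcing matrix. The continuous-time theorem gives (i).

\emph{(i)$\Rightarrow$(iv).} We have $Ae_1=-\sigma_ne_n$. If $\sigma_n=0$, then $X_{1n}=Q_{1n}$, which can be negative. Hence $\sigma_n\ne0$ and $e_1$ is cyclic. Taking $\xi=e_1$ in \eqref{eq:form} gives $\mathcal Q(u)=-\sigma_nX_{1n}$. If $\sigma_n>0$, this proves (iv).

Suppose that $\sigma_n<0$, so that $\mathcal Q\ge0$. Then $(-1)^na(-z)$ satisfies (iv), and hence (i). Its companion matrix is $-JAJ$, where $J=\operatorname{diag}(1,-1,1,\ldots)$. So both $X$ and $JXJ$ are entrywise nonnegative for every $Q\succeq0$. It follows that $X_{12}=0$ for all such $Q$, and therefore for all symmetric $Q$. This is impossible, since $Q\mapsto X$ is a bijection of the symmetric matrices.
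\end{proof}

\section{Conclusion}

A real polynomial that is both Schur and Hurwitz stable has positive reflection coefficients. For diagonal forcing this yields a discrete-time form of Fortuna's conjecture in the companion coordinates, with the left half of the unit disk as the exact spectral region. If all positive-semidefinite forcing matrices are allowed and $n\ge2$, nonnegativity holds exactly when every Stein solution also satisfies the continuous-time Lyapunov inequality, and one scalar test decides this.

We have not described all admissible forcing matrices for a fixed $A$ that fails that test. It would also be of interest to find the counterpart of Theorem~\ref{thm:reflection} for complex polynomials.

\end{document}
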